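# A short proof of the 3-approximation for trees and tours on $k$ vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

*We give a short, self-contained proof of Garg's theorem that the cheapest tree on $k$ vertices of a graph with non-negative edge costs can be approximated within a factor of 3 in deterministic polynomial time. The same holds for the cheapest tour on $k$ vertices when the costs form a metric. The proof needs no linear program and no primal-dual algorithm. Its running time is a polynomial of very high degree.*

## 1. Introduction

Let $G=(V,E)$ be an undirected graph on $n$ vertices with non-negative rational edge costs $c$. A *$k$-tree* is a tree in $G$ with $k$ vertices. Finding the cheapest one is **NP**-hard [16]. The first constant approximation ratio is due to Blum, Ravi and Vempala [4]. Garg [10] brought it down to 3, and later work reached 2.5 [2], $2+\epsilon$ [1], 2 [11] and 1.94281 [12]. This paper gives a simple proof of the ratio 3.

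These algorithms offer a prize for each vertex and call the primal-dual procedure of Goemans and Williamson [13]. The difficulty is that the size of the resulting tree can jump over $k$ as the prize varies. Garg locates the jump exactly, deforms the tree on one side of it into the tree on the other, and selects vertices while maintaining four invariants on the dual solution. Streamlined accounts exist for his weaker 5-approximation [8] and for his 2-approximation [5].

The shortest earlier route that we know is that of Byrka, Lewandowski and Spoerhase [6], which builds on work of Könemann, Parekh and Segev on partial cover [15]. They guess a few vertices of the optimum, as in [1], and combine two unrelated trees at a loss of $4/3+\epsilon$. Their argument is written for vertex costs, but with [13] as the subroutine it gives $8/3+\epsilon$ for edge costs. We follow their plan, and neither the plan nor the ratio is new. Our contribution is to replace its three working parts by simpler ones.

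1. The primal-dual procedure and its analysis give way to a short induction (Lemma 3.1). The statement is a case of a theorem of Dezfuli, Friggstad, Post and Swamy [9], with a precursor in [7], and our proof simplifies theirs. We subtract a single number from all costs and prizes at once, which removes the need for directed cycles and arborescences.
2. The recursive selection of cost-effective subtrees in [6] gives way to one averaging step. This is the step in Garg's 5-approximation, where it wastes a factor of two. We observe that the waste disappears in a shallow tree (Lemma 4.2), and we make the tree shallow by the shortcutting idea of [3, 14].
3. Binary search and the estimate of the optimum give way to a fixed list of $n+1$ prizes (Lemma 4.1).

We compare our tree with a cheapest *path* on $k$ vertices, as in [7]. One bound then gives the ratio 3 for trees and, for metric costs, for tours, with or without a prescribed root. No result from the literature is assumed.

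The simplicity has a price. With our unoptimized constants the algorithm takes $O(n^{580})$ arithmetic operations, far more than Garg's. We also do not reprove his bound in terms of a linear programming relaxation.

Section 2 sets up the lower bound and the guess. Section 3 solves the problem with prizes, Section 4 derives the 3-approximation, and Section 5 treats tours.

## 2. The Lower Bound

We require the tree to contain a given root $r$; the unrooted problem is solved by trying every root. Discard the vertices that cannot be reached from $r$, and assume that at least $k$ remain. Let OPT be the least cost of a $k$-tree containing $r$.

Replace $G$ by the complete graph whose costs are the shortest-path distances. It is enough to find in this graph a connected subgraph that contains $r$ and has at least $k$ vertices. Expanding its edges into paths, taking a spanning tree and deleting non-root leaves then gives a $k$-tree of $G$ of no greater cost.

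We write $|H|$ for the number of vertices of $H$. A walk pays for an edge each time it uses it. To *walk around* a tree is to traverse it depth-first from $r$ back to $r$, using every edge twice.

Let $P$ be a cheapest path that starts at $r$ and has exactly $k$ vertices, and put $L=c(P)$. By the triangle inequality, every walk from $r$ that visits at least $k$ vertices costs at least $L$. Walking around an optimum tree shows that

$$L\le 2\,\mathrm{OPT}. \tag{1}$$

Our goal is therefore a tree of cost at most $3L/2$. The following observation is used twice.

**Lemma 2.1** *Given a walk $W$ from $r$ and an integer $m\ge1$, we can mark at most $m$ of its vertices, including $r$, so that every vertex of $W$ is joined to a marked vertex by a subwalk of cost at most $c(W)/m$.*

Proof: Mark $r$ and follow $W$. Mark the current vertex whenever the cost incurred since the last mark exceeds $c(W)/m$. This happens fewer than $m$ times. ■

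Fix an integer $h\ge3$; in the end $h=24$. Apply Lemma 2.1 to $P$ with $m=h^2$. Let $R$ be the set of marked vertices, and let $\Delta$ be the largest distance from a vertex of $P$ to $R$. Then

$$\Delta\le L/h^2. \tag{2}$$

There are at most $n^{h^2-1}$ candidates for $R$, and for each of them at most $n$ candidates for $\Delta$. The algorithm tries them all, abandons a guess if some step below cannot be carried out, and returns the cheapest feasible tree found. We may thus assume that $R$ and $\Delta$ are known.

Delete every vertex at distance more than $\Delta$ from $R$. The path $P$ survives, and now *every vertex is within distance $\Delta$ of $R$*.

## 3. The Basic Algorithm

Suppose that each vertex carries a prize. The *net cost* of a tree or walk is its cost minus the prizes of its vertices, each prize being counted once. The next lemma does not assume the triangle inequality.

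**Lemma 3.1** *Given a complete graph with a root $r$, non-negative edge costs and non-negative prizes, we can find in $O(n^3)$ operations a tree containing $r$ whose net cost is at most that of every walk starting at $r$.*

Proof: We use induction on the number of vertices. The case of one vertex is trivial.

Let $\theta$ be the smallest number among the edge costs and the prizes of the non-root vertices, and subtract $\theta$ from all these numbers. A tree containing $r$ has as many edges as non-root vertices, so its net cost is unchanged. A walk from $r$ has at least as many steps as distinct non-root vertices, so its net cost does not increase. Hence it suffices to solve the new instance, in which one of two cases holds.

1. *Some edge $uv$ has cost zero.* Contract it, add the prizes of $u$ and $v$, and keep the cheaper of any two parallel edges. The merged vertex is the root if $u$ or $v$ was. Every walk from the root becomes a walk of no greater net cost. Conversely, a tree in the smaller graph gives a tree of the same net cost in the larger one: restore $uv$ if the tree contains the merged vertex.

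2. *Some vertex $x\ne r$ has prize zero.* Delete $x$ and give each remaining edge $uv$ the cost $\min\{c_{uv},\,c_{ux}+c_{xv}\}$. Skipping the visits to $x$ turns every walk from $r$ into a walk of no greater net cost. Conversely, given a tree in the smaller graph, reroute through $x$ each edge whose cost was lowered, and take a spanning tree of the result. This does not increase the net cost.

In either case the tree supplied by induction for the smaller graph gives the tree we want. Each level takes $O(n^2)$ additions, subtractions and comparisons. Neither the edge costs nor the total prize ever increase, so all numbers have polynomial length. ■

## 4. A 3-approximation Algorithm

We find one tree that is too small and one that is large enough, with a weighted average cost of about $L$. We then either keep the large tree or use a part of it to complete the small one.

### 4.1. Finding two trees

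For trees $A,B$ with $|A|<k\le|B|$, put

$$\beta=\frac{k-|A|}{|B|-|A|}\in(0,1].$$

**Lemma 4.1** *In $O(n^4)$ operations we can find either a tree containing $r$ with at least $k$ vertices and cost at most $L$, or two trees $A,B$ containing $R$ with $|A|<k\le|B|$ and*

$$(1-\beta)\,c(A)+\beta\,c(B)\le L+\Delta. \tag{3}$$

Proof: For $i=0,\dots,n$, give every vertex the prize $\lambda_i=i\Delta/n$, and give each vertex of $R$ an additional prize $M$. We choose $M$ larger than $2n$ times the largest edge cost, so that $M>L+n\Delta$. Let $T_i$ be the tree from Lemma 3.1. Comparing it with $P$, which contains $R$, gives

$$c(T_i)+M\,|R\setminus V(T_i)|\le L+\lambda_i(|T_i|-k).$$

The right side is less than $M$. Hence $T_i$ contains $R$, and

$$c(T_i)\le L+\lambda_i(|T_i|-k). \tag{4}$$

Enlarge $T_n$ by joining each missing vertex to its nearest vertex in $R$. Each new edge costs at most $\Delta=\lambda_n$, so (4) still holds, and now $|T_n|\ge k$.

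If $|T_0|\ge k$, then $T_0$ is the first outcome. Otherwise there are consecutive trees $A=T_{i-1}$ and $B=T_i$ with $|A|<k\le|B|$. Since $(1-\beta)(k-|A|)=\beta(|B|-k)$, inequality (4) gives

$$(1-\beta)\,c(A)+\beta\,c(B)\le L+(\lambda_i-\lambda_{i-1})\,\beta\,(|B|-k)\le L+\Delta. \qquad ■$$

### 4.2. Supplying the missing vertices

The tree $A$ lacks at most a $\beta$ fraction of the vertices that $B$ could add to it. We want to buy them for about a $\beta$ fraction of $c(B)$. In a shallow tree this is easy.

**Lemma 4.2** *Let $S$ be a tree with non-negative edge costs in which every path from $r$ costs at most $d$. Suppose that $s$ of its vertices are called new, and let $1\le q\le s$. Then we can find a subtree that contains $r$ and at least $q$ new vertices and costs at most $(q/s)\,c(S)+d$.*

Proof: Walk around $S$, and cut this closed walk into $s$ arcs at one visit to each new vertex. There are $s$ runs of $q$ cyclically consecutive arcs, and each arc lies in $q$ of them. So the cheapest run costs at most $2(q/s)\,c(S)$, and it visits at least $q$ new vertices.

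Join both ends of this run to $r$ along $S$. The result is a closed walk of cost at most $2(q/s)\,c(S)+2d$. A closed walk in a tree uses each of its edges at least twice, so the subtree it covers costs at most half as much. ■

The tree $B$ need not be shallow, but a few short links to $A$ make it so.

**Lemma 4.3** *Given the trees $A,B$ of Lemma 4.1, we can find a tree containing $r$ with at least $k$ vertices and cost at most*

$$c(A)+\Bigl(1+\frac2h\Bigr)\beta\,c(B)+(h+1)\Delta.$$

Proof: Apply Lemma 2.1 to the walk around $B$, with $m=\lceil h/\beta\rceil$. Link each marked vertex outside $A$ to its nearest vertex in $A$. There are at most $m-1<h/\beta$ links, and each costs at most $\Delta$ because $A$ contains $R$.

Pay $c(A)$ for the edges of $A$, and treat them as having cost zero from now on. The union of $A$, $B$ and the links then costs at most $c(B)+h\Delta/\beta$. Within this union every vertex can reach $r$, by way of a marked vertex if it is outside $A$, at cost at most

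$$\frac{2c(B)}m+\Delta\ \le\ \frac{2\beta\,c(B)}h+\Delta\ =:\ d.$$

Let $S$ be a shortest-path tree of the union, rooted at $r$, and call its vertices outside $A$ new. Their number $s$ is at least $|B|-|A|$, so $q=k-|A|$ satisfies $q/s\le\beta$. Lemma 4.2 gives a subtree containing $r$ and at least $q$ new vertices, of cost at most

$$\beta\Bigl(c(B)+\frac{h\Delta}\beta\Bigr)+d=\Bigl(1+\frac2h\Bigr)\beta\,c(B)+(h+1)\Delta.$$

Together with $A$ it forms a connected graph on at least $k$ vertices. Take a spanning tree of this graph. ■

### 4.3. Choosing between the two solutions

**Theorem 4.4** *Let $h\ge3$ be a fixed integer. Given a graph with non-negative rational edge costs and a root $r$ whose component has at least $k$ vertices, we can find a $k$-tree containing $r$ of cost at most $(4/3+4/h)L$, deterministically and in $O(n^{h^2+4})$ operations. For $h=24$ its cost is at most $3L/2\le3\,\mathrm{OPT}$.*

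Proof: In the first outcome of Lemma 4.1 we are done. In the second, take the cheaper of $B$ and the tree of Lemma 4.3. By (3),

$$(1-\beta)\bigl[c(A)+\beta\,c(B)\bigr]+\beta^2\bigl[c(B)\bigr]=(1-\beta)\,c(A)+\beta\,c(B)\le L+\Delta.$$

The weights $1-\beta$ and $\beta^2$ add up to at least $3/4$, so one of the two bracketed quantities is at most $\frac43(L+\Delta)$. Inequality (3) also gives $\beta\,c(B)\le L+\Delta$. Using (2), the cheaper tree therefore costs at most

$$\Bigl(\frac43+\frac2h\Bigr)(L+\Delta)+(h+1)\Delta\ \le\ \Bigl(\frac43+\frac3h+\frac7{3h^2}+\frac2{h^3}\Bigr)L\ \le\ \Bigl(\frac43+\frac4h\Bigr)L,$$

where the last step uses $h\ge3$. We convert it to a $k$-tree of $G$ as in Section 2.

There are at most $n^{h^2}$ guesses, each taking $O(n^4)$ operations on numbers of polynomial length. The final assertion follows from (1). ■

## 5. Tours through $k$ vertices

Now let $G$ be complete, with costs that obey the triangle inequality. A *$k$-tour* is a cycle through at least $k$ vertices; a cycle on two vertices uses its edge twice.

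**Theorem 5.1** *For non-negative rational metric costs, the cheapest $k$-tour, with or without a prescribed root, can be approximated within a factor of 3 in deterministic polynomial time.*

Proof: By trying every root we may assume that $r$ is prescribed. An optimum tour is a walk from $r$ that visits at least $k$ vertices, so it costs at least $L$. Walk around the tree of Theorem 4.4 with $h=24$, skipping vertices already visited. This gives a $k$-tour through $r$ of cost at most $2\cdot 3L/2=3L$. ■
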